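# A Sample-Optimal First-Order Method for Fully Stochastic Linearly Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of bilevel optimization with a strongly convex lower problem over a fixed polyhedron, when both objectives are observed through noisy gradients. If the constraint matrix has rank $n$, then
$$
\widetilde\Theta\big(n\epsilon^{-6}+\delta^{-2}\epsilon^{-2}\big)
$$
samples are necessary and sufficient to get within distance $\delta$ of an $\epsilon$-stationary point of the original nonsmooth objective. The same rate is optimal for Goldstein stationarity when $\delta\le\epsilon$. The upper bound needs no constraint qualification or strict complementarity, and it delivers an approximate local minimizer. The factor $n$ is necessary even when the outer objective is smooth. For the log-barrier surrogate with parameter $\mu$, the optimal complexity at fixed $n$ is $\widetilde\Theta(\epsilon^{-6}+\mu^{-1}\epsilon^{-2})$, so the barrier parameter enters additively. These bounds count oracle calls. The optimal method also solves explicit nonconvex subproblems in at most $n+1$ variables.

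## 1 Introduction

In toll design, data reweighting and related problems, a leader acts on a follower who solves a constrained optimization problem. The constraints are usually known exactly, while the costs of both players must be learned from samples. We study
$$
\min_{x\in\mathbb R^{d_x}}F(x):=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in Y}g(x,y),\qquad Y=\{y:Ay\le b\}. \tag{1}
$$

Changes in the active set make $F$ nonsmooth. Hong and Grigas [9] replace the constraints by a logarithmic barrier of weight $\mu$ and track the lower solution in Dikin geometry. Their method reaches $\|\nabla F_\mu\|\le\epsilon$ for the smoothed objective $F_\mu$ in $\widetilde O(\epsilon^{-3})$ iterations with exact gradients, and in $\widetilde O(\epsilon^{-5})$ iterations with bounded upper-level noise. (We state all rates for the unsquared gradient norm.) These guarantees hold at fixed $\mu$. They leave open how to handle lower-level noise, what it costs to decrease $\mu$, and how to obtain stationarity for $F$ itself.

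The three questions are linked. Lower-level noise hides the location of the kinks of $F$, and a smaller $\mu$ requires them to be located more precisely. A method that tracks the lower solution pays for this precision throughout its run. We show that it is enough to pay once. Coarse measurements either give substantial descent or certify that a solution is nearby, and fine measurements can wait until that certificate is available.

Constraints also have a second cost. Near a degenerate active set, the direction in which the follower's costs matter to the leader can be any of about $n$ possibilities. With noise, this uncertainty multiplies the cost of descent by $n$.

### 1.1 Our Contributions

- **Optimal complexity for the original problem.** We give a method that uses $\widetilde O(n\epsilon^{-6}+\delta^{-2}\epsilon^{-2})$ stochastic gradients of bounded variance, where $n=\operatorname{rank}A$ (Theorem 1). The bound has no other dependence on the dimensions, and none on the conditioning of $A$.
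- **Matching lower bounds.** Both terms are necessary for every randomized algorithm (Theorem 2). In particular, the dimension-free guarantees of unconstrained stochastic bilevel optimization do not extend to (1).
- **The cost of barrier smoothing.** At fixed $n$, stationarity for $F_\mu$ costs $\widetilde\Theta(\epsilon^{-6}+\mu^{-1}\epsilon^{-2})$ samples. With upper-level noise only, our bound becomes $\widetilde O(n\epsilon^{-2}+\epsilon^{-4})$, with polylogarithmic dependence on $1/\mu$.
- **Hessian estimation at linear cost.** We estimate $n$ columns of a Hessian in operator norm from a number of noisy gradients that is nearly linear in $n$ (Proposition 2). This makes the dependence on $n$ sharp.

### 1.2 Related Work

Without lower-level constraints, Kwon et al. [14] gave a fully first-order stochastic method with complexity $\widetilde O(\epsilon^{-7})$. This was improved to $\widetilde O(\epsilon^{-6})$ in [3, 15]. Kwon, Kwon and Lyu [15] proved a matching lower bound for an oracle that is reliable only near the lower solution. Lower bounds of order $\epsilon^{-6}$ for standard stochastic first-order oracles appeared in [8, 19, 23].

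With linear inequalities, Khanduri et al. [11] use implicit gradients and random perturbations. Kornowski et al. [12] reach Goldstein stationarity with $\widetilde O(d_x\delta^{-1}\epsilon^{-3})$ exact oracle calls, or $\widetilde O(\delta^{-1}\epsilon^{-4})$ given exact dual solutions. Phan and Wang [20] study Goldstein stationarity with stochastic gradients under additional lower-level regularity. Jiang et al. [10] treat the barrier surrogate with exact Hessians in $\widetilde O(\mu^{-4.5}\epsilon^{-2})$ iterations, or $\widetilde O(\mu^{-1.5}\epsilon^{-2})$ when certain bounds are known. Yang, Jiang and Yue [22] show that penalty iterations can converge to points that are not Clarke stationary, and repair this by randomization. We know of no earlier matching bounds for (1) or its barrier surrogate under lower-level noise.

Our local models follow Robinson's linearization of generalized equations [21] and are related to piecewise linearization [7]. The use of Ekeland's principle [5] to turn short model steps into near-stationarity appears in Drusvyatskiy, Ioffe and Lewis [4]. The Hessian estimator uses spherical smoothing [6, 18] and a one-sided empirical-process argument in the spirit of [17]. The lower bound builds on hidden chains [2], rare informative samples [1], and the localized coupling of [15]. The new ingredients are the deferral of fine measurements, the recursion on noisy subspaces, and a polyhedral construction that hides which lower coordinate carries the signal.

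## 2 Problem Formulation and Algorithm

Let $Y\subset\mathbb R^{d_y}$ have nonempty interior and $m$ constraints, and put $n=\operatorname{rank}A\ge1$. Define
$$
\phi(y)=-\sum_{i=1}^m\log(b_i-a_i^\top y).
$$
Let $R_\mu=\mu\phi$ for $\mu\in(0,1]$, and let $R_0$ be the indicator function of $Y$. Set
$$
y_\mu(x)=\arg\min_y\{g(x,y)+R_\mu(y)\},\qquad F_\mu(x)=f(x,y_\mu(x)).
$$
Thus $F_0=F$. Vector norms are Euclidean, and matrix norms are operator norms.

**Assumption 1 (Objective regularity).** There are constants $\ell\ge1\ge\rho>0$ and $\Delta,D_0\ge1$ such that:

- **(A1)** $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz on $\mathbb R^{d_x}\times\mathbb R^{d_y}$.
- **(A2)** $g(x,\cdot)$ is $\rho$-strongly convex, and $\|\nabla_yf\|\le\ell$.
- **(A3)** The initial points satisfy $F_\mu(x_{\rm in})-\inf F_\mu\le\Delta$ and $\|y_{\rm in}-y_\mu(x_{\rm in})\|\le D_0$.

**Assumption 2 (Stochastic oracle).** A call at any $(x,y)$ returns unbiased estimates of $\nabla f(x,y)$ and $\nabla g(x,y)$, with mean squared errors at most $\sigma_f^2$ and $\sigma_g^2$. Each call uses fresh randomness.

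We write $\kappa=\ell/\rho$. Constants in $O(\cdot)$ depend only on $\ell$ and $\rho$. The notation $\widetilde O(\cdot)$ also hides powers of logarithms of $n,\Delta,D_0$, the inverse tolerances and the inverse failure probability.

**Definition 1 (Solution criteria).** Let $\partial$ denote the Clarke subdifferential. A point $\tilde x$ is an *$\epsilon$-local minimizer* of $F$ if it locally minimizes $F+\epsilon\|\cdot-\tilde x\|$. A point $x$ is

1. *$(\delta,\epsilon)$-minimal* if it is within $\delta$ of an $\epsilon$-local minimizer;
2. *$(\delta,\epsilon)$-near-stationary* if it is within $\delta$ of some $\tilde x$ with $\operatorname{dist}(0,\partial F(\tilde x))\le\epsilon$;
3. *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$ contains a vector of norm at most $\epsilon$.

Each property implies the next. For general Lipschitz functions, the second cannot be achieved with polynomially many queries [13]. We prove the upper bound for the first property and lower bounds for the other two.

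Until Appendix B.2 we assume $n=d_y$, which holds for every polytope. That appendix reduces the general case to this one.

### 2.1 A Local Model with One Unknown Offset

For symmetric $Q\succeq(\rho/2)I$, define
$$
S_Q(p)=\arg\min_y\{\tfrac12y^\top Qy+p^\top y+R_\mu(y)\}.
$$
Evaluating this map needs no oracle calls. Dikin geometry gives it a smoothness constant that does not depend on the polyhedron.

**Lemma 1 (Response regularity).** The map $y_\mu$ is $\kappa$-Lipschitz, and $S_Q$ is $(2/\rho)$-Lipschitz. If $\mu>0$, the Jacobian $DS_Q$ is $6\rho^{-3/2}\mu^{-1/2}$-Lipschitz.

Call $(a,c,B,Q)$ *$r$-accurate at $x_0$* if $Q$ is symmetric and, for some $\hat y$ within $r$ of $y_\mu(x_0)$,
$$
\|(a,c)-\nabla f(x_0,\hat y)\|\le r,\qquad
\big\|[B\;\;Q]-[\nabla^2_{yx}g\;\;\nabla^2_{yy}g](x_0,\hat y)\big\|\le r.
$$
Given such data, define the model, the offset and the remainder by
$$
\begin{aligned}
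M(x,q)&=a^\top x+c^\top S_Q(Bx+q),\\
q(x)&=\nabla_yg(x,y_\mu(x))-Bx-Qy_\mu(x),\\
e(x)&=F_\mu(x)-a^\top x-c^\top y_\mu(x).
\end{aligned}
$$

**Proposition 1 (Local model).** If the data are $r$-accurate at $x_0$ and $r\le\rho/2$, then
$$
F_\mu(x)=M(x,q(x))+e(x). \tag{2}
$$
The function $M(x,\cdot)$ is $4\kappa$-Lipschitz. Both $q$ and $e$ are $8\kappa^2\ell r$-Lipschitz on the ball $\mathcal B=\{x:\|x-x_0\|\le r\}$.

The sharp features of $F_\mu$ therefore belong to the known function $M$. Only the slowly varying offset has to be measured precisely.

### 2.2 Estimating the Model

**Lemma 2 (Vector estimates).** With high probability, $\nabla f$ can be estimated to accuracy $\eta$ with $\widetilde O(1+\sigma_f^2/\eta^2)$ calls. Each of $\nabla g$, $y_\mu(x)$ and $q(x)$ can be estimated to accuracy $\eta$ with $\widetilde O(1+\sigma_g^2/\eta^2)$ calls. For the last two, the bound also hides a logarithm of $2+\|x-x_{\rm in}\|$.

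The matrix $[B\;\;Q]$ is harder. If its rows are estimated separately, their errors can align, and the operator-norm error can be $\sqrt n$ times the error in one row. We avoid this loss by using the symmetry of the Hessian. Regression residuals identify a subspace of half the dimension outside which the estimate is accurate. We then probe that subspace directly and recurse.

**Proposition 2 (Hessian estimation).** Let $V\subseteq\mathbb R^{d_x+d_y}$ have dimension $k$ and orthogonal projector $P_V$. For any point $z$ and any $\beta\in(0,1]$, the matrix $\nabla^2g(z)P_V$ can be estimated to operator-norm accuracy $\beta$, with high probability, using
$$
\widetilde O\big(k(1+\sigma_g^2\beta^{-4})\big)
$$
calls.

### 2.3 A First-Order Algorithm with Deferred Refinement

For $\epsilon,\delta\in(0,1]$, set
$$
\theta=\frac\epsilon4,\quad J=\Big\lceil\log_2\frac2\delta\Big\rceil,\quad
\lambda=\frac{\theta}{10J},\quad r=\frac{\lambda}{32\kappa^3\ell},\quad
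r_j=\frac{r}{2^{j+2}},\quad\theta_j=\theta+10\lambda j.
$$

> **Algorithm 1: Deferred refinement.** Start from $x_0=x_{\rm in}$.
>
> 1. Estimate $r$-accurate data at $x_0$. Let $\mathcal B$ be the closed ball of radius $r$ around $x_0$.
> 2. For $j=0,1,\dots$:
>    - Estimate $\hat q_j$ with $\|\hat q_j-q(x_j)\|\le\lambda r_j/(4\kappa)$.
>    - Compute $x_{j+1}\in\arg\min_{x\in\mathcal B}\{M(x,\hat q_j)+\theta_j\|x-x_j\|\}$.
>    - If $j=0$ and $\|x_1-x_0\|>r_0$, set $x_0\leftarrow x_1$ and return to step 1.
>    - If $r_j\le\delta$, output $\hat x=x_{j+1}$.

Each execution of step 1 begins an *epoch*. Only the first and coarsest measurement of an epoch can trigger a restart, so the expensive measurements are made once in the whole run.

**Remark 1 (Computation).** The model minimization is global and uses no samples. It can be restricted to $x_0+\operatorname{span}(a,\operatorname{range}B^\top)$, which has dimension at most $n+1$. For $\mu=0$, enumerating active sets reduces it to at most $2^m$ second-order cone programs.

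## 3 Convergence Analysis

A long first step decreases $F_\mu$ by $\widetilde\Omega(\epsilon^2)$. After a short first step, the increasing weights $\theta_j$ force all later steps to shrink geometrically, however the refined offset changes the active set. These two facts give the upper bound.

**Theorem 1 (Fully stochastic convergence).** Let Assumptions 1 and 2 hold, and let $\mu\in[0,1]$. With any prescribed probability less than one, Algorithm 1 returns a $(\delta,\epsilon)$-minimal point $\hat x$ of $F_\mu$ after
$$
\widetilde O\left(\frac{\Delta}{\epsilon^2}\Big(n+\frac{\sigma_f^2}{\epsilon^2}+\frac{n\sigma_g^2}{\epsilon^4}\Big)+\frac{\sigma_g^2}{\delta^2\epsilon^2}\right) \tag{3}
$$
oracle calls. If $\mu>0$ and $\delta\le\sqrt\mu/(12\kappa)$, then also $\|\nabla F_\mu(\hat x)\|\le\epsilon$.

In the rest of this section, $\Delta,\sigma_f,\sigma_g$ are treated as constants. Taking $\mu=0$ gives $\widetilde O(n\epsilon^{-6}+\delta^{-2}\epsilon^{-2})$ for the original problem. Taking $\delta=\sqrt\mu/(12\kappa)$ gives $\widetilde O(n\epsilon^{-6}+\mu^{-1}\epsilon^{-2})$ for the surrogate. One run can serve both purposes.

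**Corollary 1 (Choice of barrier parameter).** For a suitable $\mu=\widetilde\Theta(\epsilon^4/m)$, Algorithm 1 uses $\widetilde O(m\epsilon^{-6})$ calls. With high probability, its output satisfies $\|\nabla F_\mu(\hat x)\|\le\epsilon$ and is $(\epsilon,\epsilon)$-minimal for $F$.

For the surrogate alone, both the factor $n$ and the nonconvex subproblems can be traded for a worse dependence on $\mu$.

**Proposition 3 (Dimension-free variant).** For $\mu\in(0,1]$, a method that solves only convex subproblems and linear systems reaches $\|\nabla F_\mu\|\le\epsilon$, with high probability, after $\widetilde O(\mu^{-1/2}\epsilon^{-6}+\mu^{-3/2}\epsilon^{-4})$ calls.

## 4 Lower Bounds

The following bounds hold for arbitrary randomized algorithms that know $Y$, may query anywhere, and have unlimited computation. An algorithm must succeed with probability at least $2/3$ on every instance, in every upper dimension $d_x$.

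**Theorem 2 (Optimality).** There are absolute constants $\ell_0,c_0>0$ with the following property. Let $\ell\ge\ell_0$, $\rho\le1/2$, $n,\Delta,\sigma_g\ge1$ and $\epsilon,\delta,\mu\in(0,c_0]$.

1. Finding a $(\delta,\epsilon)$-near-stationary point of $F$ requires at least
$$
c_0\,\sigma_g^2\big(n\Delta\epsilon^{-6}+\delta^{-2}\epsilon^{-2}\big)
$$
calls. If $\delta\le\epsilon$, the same holds for Goldstein stationarity.
2. Finding a point with $\|\nabla F_\mu\|\le\epsilon$ requires at least
$$
c_0\,\sigma_g^2\big(\Delta\epsilon^{-6}+\mu^{-1}\epsilon^{-2}\big)
$$
calls.

These bounds hold with exact upper-level gradients, on $n$-dimensional polytopes with at most $2n$ facets whose active constraints are always linearly independent. The instances for the term $n\Delta\epsilon^{-6}$ have an outer objective with an $O(1)$-Lipschitz gradient.

For $\sigma_f\le\sigma_g$, part 1 matches (3) in $n,\Delta,\sigma_g,\delta$ and $\epsilon$. Part 2 matches it for fixed $n$, and for every $n$ when $\mu\le\epsilon^4/(n\Delta)$.

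**Why the rank appears.** Consider the constraints $y_i\le y_0$ for $i=1,\dots,k$. Projecting $te_i$ onto this cone gives $y_0=\max(t,0)/2$, whichever $i$ is used. Two opposite copies of the cone therefore pass any one of $k$ hidden inputs linearly to the leader. An unconstrained follower with bounded sensitivity could pass all $k$ inputs only with gain $O(k^{-1/2})$. A query cannot test all the inputs at full strength, so each informative sample becomes $k$ times rarer.

## 5 Discussion

With a noisy follower, linear inequalities have two statistical costs. Their rank multiplies the cost of descent, and locating the final kink adds a one-time cost. Barrier smoothing replaces the spatial tolerance $\delta$ in the second cost by $\sqrt\mu$.

The optimality results concern samples. Algorithm 1 is not claimed to run in polynomial time when $n$ grows, and it may query points outside $Y$. The $\epsilon^{-6}$ lower bounds use heavy-tailed noise and an upper objective without a uniformly Lipschitz Hessian, so stronger assumptions may permit better rates. We leave open the optimal dependence on $\kappa$, the Goldstein complexity for $\delta>\epsilon$, and the sharp dependence on $n$ for moderate $\mu$.

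## A Proofs for Section 2

### A.1 Proof of Lemma 1

The two Lipschitz bounds follow by subtracting optimality conditions and using the monotonicity of $\partial R_\mu$.

Let $\mu>0$, $y=S_Q(p)$ and $W=Q+\mu\nabla^2\phi(y)$. Implicit differentiation gives $DS_Q=-W^{-1}$ and
$$
\langle h_3,D^2S_Q[h_1,h_2]\rangle=-\mu D^3\phi(y)[W^{-1}h_1,W^{-1}h_2,W^{-1}h_3].
$$
In the Dikin norm $\|v\|_y^2=v^\top\nabla^2\phi(y)v$, Hölder's inequality gives
$$
|D^3\phi(y)[v_1,v_2,v_3]|\le2\|v_1\|_y\|v_2\|_y\|v_3\|_y.
$$
Moreover, $\mu\|W^{-1}h\|_y^2\le h^\top W^{-1}h\le(2/\rho)\|h\|^2$. Hence $\|D^2S_Q\|\le2(2/\rho)^{3/2}\mu^{-1/2}$, which proves the claim. ∎

### A.2 Proof of Proposition 1

Accuracy implies $Q\succeq(\rho/2)I$ and $\|c\|,\|B\|,\|Q\|\le2\ell$. The lower optimality condition reads
$$
0\in Qy_\mu(x)+Bx+q(x)+\partial R_\mu(y_\mu(x)).
$$
Thus $y_\mu(x)=S_Q(Bx+q(x))$, which gives (2). By Lemma 1, $M(x,\cdot)$ is $4\kappa$-Lipschitz.

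The map $x\mapsto(x,y_\mu(x))$ is $2\kappa$-Lipschitz and sends $\mathcal B$ into the ball of radius $3\kappa r$ around $(x_0,\hat y)$. On that ball, the maps $\nabla_yg-Bx-Qy$ and $f-a^\top x-c^\top y$ have derivatives of norm at most $r+3\kappa\ell r\le4\kappa\ell r$. Composition gives the stated bounds. ∎

### A.3 Proof of Lemma 2

We use the following standard amplification [18]. Suppose an estimator in a normed space has error at most $\eta/3$ with probability at least $3/4$. Take $O(\log(1/\alpha))$ independent copies, and select one that is within $2\eta/3$ of more than half of them. With probability at least $1-\alpha$, most copies are accurate. In that event a selection exists and has error at most $\eta$.

Sample averages, Chebyshev's inequality and amplification give the gradient estimates.

The proximal-gradient map $y\mapsto S_{\ell I}(\nabla_yg(x,y)-\ell y)$ contracts by the factor $1-1/\kappa$ and fixes $y_\mu(x)$. Run it from $y_{\rm in}$ with gradient errors at most $\rho\eta/2$. After $t$ steps, the error is at most
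$$
(1-1/\kappa)^t\big(D_0+\kappa\|x-x_{\rm in}\|\big)+\eta/2.
$$
This gives the estimate of $y_\mu(x)$. Finally, $y\mapsto\nabla_yg(x,y)-Qy$ is $3\ell$-Lipschitz, so one lower solve and one more gradient estimate give $q(x)$. ∎

### A.4 Proof of Proposition 2

Let $k_0$ be the dimension of the given subspace. Put
$$
H=\nabla^2g(z),\qquad L=2\ln(32k_0^2),\qquad t=\frac{\beta}{51\ell L^2},\qquad\nu=\sqrt2\,\ell t.
$$
We first describe one level of the recursion, on a subspace $V$ of dimension $1\le k\le k_0$.

**Sampling.** Draw $u$ uniformly from the unit sphere of $V$, and set
$$
Z=\frac{\bar G(z+tu)-\bar G(z-tu)}{2t},
$$
where $\bar G$ averages $1+\lceil\sigma_g^2/t^4\rceil$ estimates of $\nabla g$. Taylor's theorem and the variance bound give $\mathbb E\|Z-Hu\|^2\le\ell^2t^2/4+t^2\le\nu^2$.

By the divergence theorem, with $w$ uniform in the unit ball of $V$,
$$
\bar H:=k\,\mathbb E[Zu^\top]=\mathbb E[\nabla^2g(z+tw)]P_V,
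\qquad\text{so}\qquad\|\bar H-HP_V\|\le\ell t. \tag{4}
$$
The residual $\xi=Z-\bar Hu$ satisfies $\mathbb E[\xi u^\top]=0$. Thus $\bar Hu$ is the best linear predictor of $Z$, and $\mathbb E\|\xi\|^2\le\nu^2$.

Take $N=\lceil2^{14}kL^3\rceil$ independent pairs $(u_i,Z_i)$. Let $\hat H$ minimize $\sum_i\|Z_i-\hat Hu_i\|^2$ subject to $\hat H=\hat HP_V$, and put $\hat\xi_i=Z_i-\hat Hu_i$. Let $W$ be spanned by the top $\lfloor k/2\rfloor$ eigenvectors of $N^{-1}\sum_i\hat\xi_i\hat\xi_i^\top$.

**A population inequality.** For a vector $p$ and $v\in V$, write
$$
X^{p,v}=\langle v,u\rangle-\langle p,\xi\rangle.
$$
Take $\|p\|=1$ and $v\ne0$, and put $\hat v=v/\|v\|$. Orthogonality gives $\mathbb E[X^{p,v}\langle\hat v,u\rangle]=\|v\|/k$. The spherical cap bound gives
$$
\Pr\big(|\langle\hat v,u\rangle|>\sqrt{L/k}\big)\le2e^{-L/2}\le\frac1{16k^2}.
$$
Split the expectation on this event, and use Cauchy–Schwarz with $\|X^{p,v}\|_{L^2}\le\|v\|+\nu$. This yields
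$$
\|v\|\le\sqrt{kL}\;\mathbb E|X^{p,v}|+\tfrac14(\|v\|+\nu), \tag{5}
$$
which also holds for $v=0$.

**A uniform empirical inequality.** Define
$$
\Theta=\sup_{\|v\|\le1,\ \|p\|\le1/\nu}\Big(\mathbb E|X^{p,v}|-\frac1N\sum_i|X_i^{p,v}|\Big)\ge0.
$$
Symmetrization bounds $\mathbb E\Theta$ by twice the Rademacher average of the functions $|X^{p,v}|$. The contraction principle removes the absolute value [16]. With independent signs $\varepsilon_i$, we obtain
$$
\mathbb E\Theta\le2\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_iu_i\Big\|+\frac2\nu\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_i\xi_i\Big\|\le\frac4{\sqrt N}.
$$
By Markov's inequality, with probability at least $1-1/(4L)$,
$$
\Theta\le\frac1{4\sq{kL}}
\qquad\text{and}\qquad
\frac1N\sum_i\|\xi_i\|^2\le8L\nu^2.
$$
On this event, homogeneity and (5) give
$$
\|v\|\le2\sqrt{kL}\;\frac1N\sum_i|X_i^{p,v}|+\nu \tag{6}
$$
simultaneously for all unit vectors $p$ and all $v\in V$.

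**Accuracy outside $W$.** Least-squares optimality gives $N^{-1}\sum_i\|\hat\xi_i\|^2\le8L\nu^2$. Hence every unit vector $p\perp W$ satisfies
$$
\frac1N\sum_i\langle p,\hat\xi_i\rangle^2\le\frac{16L\nu^2}{k}.
$$
For $v=(\hat H-\bar H)^\top p$ we have $X_i^{p,v}=-\langle p,\hat\xi_i\rangle$. Then (6) gives $\|v\|\le9L\nu$. Together with (4),
$$
\|P_{W^\perp}(\hat H-HP_V)\|\le17\ell Lt. \tag{7}
$$

**Recursion.** Since $H$ is symmetric,
$$
HP_V=P_{W^\perp}HP_V+(HP_W)^\top P_V.
$$
Using fresh samples at each level, define
$$
\mathsf{Est}(V)=P_{W^\perp}\hat H+\mathsf{Est}(W)^\top P_V,\qquad\mathsf{Est}(\{0\})=0.
$$
There are at most $L$ levels, and their dimensions sum to at most $2k_0$. With probability at least $3/4$, inequality (7) holds at every level, and the total error is at most $17\ell L^2t=\beta/3$. The number of calls is $O(k_0L^3(1+\sigma_g^2t^{-4}))$. Amplification completes the proof. ∎

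## B Proofs for Section 3

### B.1 Proof of Theorem 1 when $n=d_y$

Lemma 2 and Proposition 2 produce $r$-accurate data with
$$
\widetilde O\big(n+\sigma_f^2r^{-2}+n\sigma_g^2r^{-4}\big) \tag{8}
$$
calls. Here the Hessian rows are estimated to accuracy $r/2$, and $Q$ is then symmetrized.

Assume that all estimates succeed. The argument below bounds their number by a polynomial, so a union bound costs only a logarithmic factor. It also bounds $\|x-x_{\rm in}\|$ by a polynomial along the run.

By Proposition 1 and the choice of $r$, both $e$ and $4\kappa q$ are $\lambda$-Lipschitz on $\mathcal B$. Write $M_j=M(\cdot,\hat q_j)$ and $d_j=\|x_{j+1}-x_j\|$. Then
$$
|M(x,q(x))-M_j(x)|\le\lambda\big(r_j+\|x-x_j\|\big),\qquad x\in\mathcal B. \tag{9}
$$

**Long first steps give descent.** Suppose $d_0>r_0$. Since $M_0(x_1)\le M_0(x_0)-\theta d_0$, equations (2) and (9) give
$$
F_\mu(x_1)-F_\mu(x_0)\le-\theta d_0+2\lambda d_0+2\lambda r_0\le-\tfrac35\theta r_0.
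$$
The number of epochs is therefore at most $1+5\Delta/(3\theta r_0)=\widetilde O(\Delta\epsilon^{-2})$.

**Short first steps force contraction.** Suppose $d_0\le r_0$. Let $j_*$ be the first index with $r_{j_*}\le\delta$. Then $j_*\le J$, so $\theta_j\le2\theta$ throughout the epoch. The definition of $x_{j+1}$ and the triangle inequality give
$$
M_j(x)\ge M_j(x_{j+1})-\theta_j\|x-x_{j+1}\|,\qquad x\in\mathcal B. \tag{10}
$$
If $d_j\le r_j$ and $j<j_*$, then
$$
\sup_x|M_{j+1}(x)-M_j(x)|\le\lambda(r_j+d_j+r_{j+1})\le\tfrac52\lambda r_j.
$$
Using the optimality of $x_{j+2}$ and then (10),
$$
\theta_{j+1}d_{j+1}\le M_{j+1}(x_{j+1})-M_{j+1}(x_{j+2})\le\theta_jd_{j+1}+5\lambda r_j.
$$
Since $\theta_{j+1}-\theta_j=10\lambda$, we get $d_{j+1}\le r_{j+1}$. By induction, $d_j\le r_j$ for all $j\le j_*$. In particular, $\|\hat x-x_0\|<r/2$.

**Approximate local minimality.** Combining (2), (9) and (10) at $j=j_*$ gives, for $x\in\mathcal B$,
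$$
\begin{aligned}
F_\mu(x)-F_\mu(\hat x)&\ge-(2\theta+2\lambda)\|x-\hat x\|-4\lambda r_{j_*}\\
&\ge-3\theta\|x-\hat x\|-\tfrac25\theta r_{j_*}.
\end{aligned} \tag{11}
$$
Let $\tilde x$ minimize $F_\mu+4\theta\|\cdot-\hat x\|$ over $\mathcal B$. By (11),
$$
\|\tilde x-\hat x\|\le\tfrac25r_{j_*}\le\min\{\delta,r/10\},
$$
so $\tilde x$ lies in the interior of $\mathcal B$. The triangle inequality gives $F_\mu(x)\ge F_\mu(\tilde x)-\epsilon\|x-\tilde x\|$ on $\mathcal B$. Thus $\hat x$ is $(\delta,\epsilon)$-minimal.

**Stationarity for the surrogate.** Let $\mu>0$ and $\delta\le\sqrt\mu/(12\kappa)$. Inequality (10) gives $\|\nabla M_{j_*}(\hat x)\|\le2\theta$. By Lemma 1, $\nabla_xM(\hat x,\cdot)$ is $24\kappa^2\mu^{-1/2}$-Lipschitz. Since $\|\hat q_{j_*}-q(\hat x)\|\le\lambda\delta/(2\kappa)$,
$$
\|\nabla_xM(\hat x,q(\hat x))\|\le2\theta+\lambda.
$$
The variation of $q$ and $e$ in (2) contributes at most $2\lambda$ to the gradient. Hence $\|\nabla F_\mu(\hat x)\|\le2\theta+3\lambda\le\epsilon$.

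**Counting samples.** Each epoch costs (8), plus $\widetilde O(1+\sigma_g^2\epsilon^{-4})$ calls for $\hat q_0$. Later offsets are measured only in the last epoch. Because $r_{j_*}\ge\min\{r/4,\delta/2\}$, they cost
$$
\sum_{j\le j_*}\widetilde O\Big(1+\frac{\sigma_g^2}{\lambda^2r_j^2}\Big)
=\widetilde O\big(1+\sigma_g^2\epsilon^{-4}+\sigma_g^2\delta^{-2}\epsilon^{-2}\big).
$$
Adding these bounds gives (3). ∎

### B.2 Proof of Theorem 1 when $n<d_y$

**Eliminating the free variables.** Use orthonormal coordinates $y=(u,w)$, with $u\in\mathbb R^n$ representing the row space of $A$. Then $R_\mu$ depends only on $u$. Put $\zeta=(x,u)$ and
$$
w^\star(\zeta)=\arg\min_wg(\zeta,w),\qquad
\tilde g(\zeta)=g(\zeta,w^\star(\zeta)),\qquad
\tilde f(\zeta)=f(\zeta,w^\star(\zeta)).
$$
The pair $(\tilde f,\tilde g)$ defines the same $F_\mu$, with lower dimension $n$. With $H=\nabla^2g(\zeta,w^\star(\zeta))$, implicit differentiation gives
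$$
\begin{aligned}
\nabla\tilde g&=\nabla_\zeta g,\\
\nabla^2\tilde g&=H_{\zeta\zeta}-H_{\zeta w}H_{ww}^{-1}H_{w\zeta},\\
\nabla\tilde f&=\nabla_\zeta f-H_{\zeta w}H_{ww}^{-1}\nabla_wf.
\end{aligned}
$$
These formulas show that the reduced problem satisfies Assumption 1, with $\ell$ replaced by a polynomial in $\ell$ and $1/\rho$. It remains to supply the estimates used in Appendix B.1.

**Implementing the estimates.** Inexact gradient descent computes $w^\star(\zeta)$, and hence $\nabla\tilde g(\zeta)$, to accuracy $\eta$ with $\widetilde O(1+\sigma_g^2\eta^{-2})$ calls. The initial distances are polynomially bounded because $w^\star$ is Lipschitz.

For a matrix $X$ with at most $n$ columns, Proposition 2 applied to its column space estimates $HX$ with error $\beta\|X\|$. The iteration
$$
X\leftarrow X-\ell^{-1}(H_{ww}X-C)
$$
contracts toward $H_{ww}^{-1}C$ by the factor $1-1/\kappa$. Start it at zero and use estimated products with $\beta\le\rho/2$. The iterates stay bounded by $2\|C\|/\rho$, and they reach error $O(\beta\|C\|)$ in logarithmically many steps.

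Apply this with $\beta$ a small multiple of $r$, taking $C$ to be estimates of $H_{wu}$ and of $\nabla_wf$. One more product gives $\nabla^2_{\zeta u}\tilde g$ and $\nabla\tilde f$ to the required accuracy, at cost (8). Appendix B.1 now applies. ∎

### B.3 Proof of Corollary 1

Strong convexity and the two optimality conditions give
$$
\rho\|y_\mu(x)-y_0(x)\|^2\le\mu\langle\nabla\phi(y_\mu(x)),\,y_0(x)-y_\mu(x)\rangle\le m\mu.
$$
Thus $|F_\mu-F|\le b_\mu:=\ell\sqrt{m\mu/\rho}$, as in [9].

Run Algorithm 1 with $\delta=\sqrt\mu/(12\kappa)$. Since $r$ depends only logarithmically on $\mu$, some $\mu=\widetilde\Theta(\epsilon^4/m)$ satisfies $b_\mu\le\theta r/16$. Inequality (11) then holds for $F$ with the additional error $2b_\mu$.

A minimizer of $F+4\theta\|\cdot-\hat x\|$ over $\mathcal B$ is therefore within $r/10+r/8$ of $\hat x$. It is interior to $\mathcal B$, so it is an $\epsilon$-local minimizer of $F$. Since $r\le\epsilon$ and $n\le m$, the remaining claims follow from Theorem 1. ∎

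### B.4 Proof of Proposition 3

Evaluate all derivatives of $f$ and $g$ at $(x,y_\mu(x))$, and put $p(x)=\nabla_yg-\ell y_\mu(x)$. Then $\nabla F_\mu=\nabla_xf-\nabla^2_{xy}g\,v$, where $v$ is the fixed point of
$$
v\mapsto-DS_{\ell I}(p(x))\big(\nabla_yf+(\ell I-\nabla^2_{yy}g)v\big).
$$
This map contracts by the factor $1-1/\kappa$, and its fixed point has norm at most $\kappa$. By Lemma 1, $\nabla F_\mu$ is $L_\mu$-Lipschitz with $L_\mu=O(\mu^{-1/2})$.

Estimate $y_\mu(x)$ and $p(x)$ to accuracy a small multiple of $\epsilon\sqrt\mu$. Run the contraction with upper gradients and Hessian-vector products accurate to a small multiple of $\epsilon$, using Proposition 2 with $k=1$. This estimates $\nabla F_\mu(x)$ to accuracy $\epsilon/4$ with $\widetilde O(\epsilon^{-4}+\mu^{-1}\epsilon^{-2})$ calls.

Take gradient steps of size $1/L_\mu$ until the estimate has norm at most $3\epsilon/4$. Each step decreases $F_\mu$ by $\Omega(\epsilon^2/L_\mu)$, so there are $O(\Delta\mu^{-1/2}\epsilon^{-2})$ steps. ∎

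## C Proof of Theorem 2

It suffices to prove each summand separately. Throughout, $C$ and $C'$ denote absolute constants, and $x_{\rm in}=0$, $y_{\rm in}=0$. An instance can be padded to lower dimension $n$ by adding independent coordinates in $[-1,1]$ with cost $y_i^2/2$.

### C.1 The Cost of Locating a Kink

Let $h$ be smooth and convex, with $h(0)=0$, $h'=-1/2$ on $(-\infty,1/4]$, and $h'=1/2$ on $[1/2,\infty)$. On $Y=[0,1]$, take
$$
f(x,y)=y+h(\gamma x),\qquad g(x,y)=\tfrac12y^2-py,\qquad p=\gamma x-\omega,
$$
where $0<\gamma\le1$ and $\omega=\pm\omega_0$ with $\omega_0\le1/20$. These instances satisfy Assumption 1 with $\Delta=D_0=1$. The oracle adds $N(0,\sigma_g^2)$ noise to $\nabla_yg$.

Each call contributes Kullback–Leibler divergence $2\omega_0^2/\sigma_g^2$ between the two instances. If their solution sets are disjoint, Pinsker's inequality forces at least $\sigma_g^2/(9\omega_0^2)$ calls.

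**Original objective.** Take $\gamma=4\epsilon$. Almost everywhere, $F'=-2\epsilon$ to the left of $\omega/\gamma$, and $F'\ge2\epsilon$ to its right. Every Goldstein stationary point is therefore within $\delta$ of $\omega/\gamma$. The choice $\omega_0=8\epsilon\delta$ separates the solution sets and gives $\Omega(\sigma_g^2\delta^{-2}\epsilon^{-2})$.

**Barrier objective.** Take $\gamma=1$. The response $y(p)$ satisfies
$$
y-\frac\mu y+\frac\mu{1-y}=p,\qquad y'=\Big(1+\frac\mu{y^2}+\frac\mu{(1-y)^2}\Big)^{-1},
$$
and $F_\mu'=y'+h'$. For small $\mu$, we have $|F_\mu'|\ge1/4$ in each of the following cases:

- If $y\le\sqrt\mu/2$, then $p<0$, $h'=-1/2$ and $y'\le1/5$.
- If $2\sqrt\mu\le y\le3/4$, then $y'\ge3/4$.
- If $y\ge3/4$, then $p\ge3/4$ and $h'=1/2$.

On the remaining interval, $h'=-1/2$ and $y'\ge1/6$. There,
$$
y''=2\mu\big(y^{-3}-(1-y)^{-3}\big)(y')^3\ge\frac1{C\sqrt\mu}.
$$
The $\epsilon$-stationary set is thus $I+\omega$, where $I$ is an interval of length at most $2C\epsilon\sqrt\mu$ that does not depend on $\omega$. Taking $\omega_0=2C\epsilon\sqrt\mu$ gives $\Omega(\sigma_g^2\mu^{-1}\epsilon^{-2})$.

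### C.2 A Smooth Hidden Chain

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[1/2,\infty)$. Put $K=\|\vartheta'\|_\infty$. Fix a smooth $\psi_1$ with $|\psi_1|\le1$, $\psi_1(u)=4u$ for $|u|\le1/8$, and $\psi_1(u)=0$ for $|u|\ge1/4$. The function
$$
\psi_0(u)=4+4u-\psi_1(u)+K(1-\vartheta(u))
$$
is nonnegative on $[-1,1]$ and constant on $[-1/8,1/8]$.

For unit vectors $v_1,\dots,v_T\in\mathbb R^d$ and $z=(z^1,\dots,z^T)\in(\mathbb R^d)^T$, set
$$
\Lambda_j=\sqrt{1+\|z^j\|^2},\qquad u_j=\frac{\langle v_j,z^j\rangle}{\Lambda_j},\qquad u_0=1.
$$
Define
$$
\begin{aligned}
\gamma_j&=\vartheta\Big(\sum_{1\le i<j}\vartheta(u_i)\Big)\psi_1(u_j),\\
\Gamma_0&=\sum_{j=1}^T\big[\Lambda_j-(1-\vartheta(u_{j-1}))\psi_0(u_j)\big],\\
\Gamma&=\Gamma_0-\sum_{j=1}^T\gamma_j.
\end{aligned}
$$

**Lemma 3 (Chain properties).**

1. The closed supports of the $\gamma_j$ are disjoint. Their derivatives of orders $0$ to $3$ are bounded by $C$, and $\|\nabla^2\Gamma_0\|\le C$.
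2. $\Gamma(0)-\inf\Gamma\le CT$.
3. If $u_j<1/2$ for some $j$, then $\|\nabla\Gamma(z)\|\ge1/10$.

*Proof.* On the support of $\gamma_j$ we have $|u_j|\le1/4$. For $l>j$, the function $\gamma_l$ vanishes on the open set $\{u_j<1/3\}$. This proves disjointness.

The map $z\mapsto(u_1,\dots,u_T)$ acts blockwise, so its derivatives of orders $1$ to $3$ are bounded in operator norm. Let $\Sigma=\sum_{i<j}\vartheta(u_i)$. Its second and third derivatives in $u$ are diagonal and bounded. Since $\vartheta\ge0$, we have $(\vartheta')^2\le2\|\vartheta''\|_\infty\vartheta$, and hence $\|\nabla_u\Sigma\|^2\le C\Sigma$. On the support of $\gamma_j$ we have $\Sigma\le1/2$, so the derivatives of $\gamma_j$ are bounded. The Hessian of $\Gamma_0$ is block tridiagonal with bounded blocks. This proves part 1.

Part 2 holds because each $\Lambda_j$ is minimized at zero and all other summands are bounded.

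For part 3, let $j$ be the first index with $u_j<1/2$. Differentiate
$$
\sum_l\big[(1-\vartheta(u_{l-1}))\psi_0(u_l)+\gamma_l\big]
$$
with respect to $u_j$. The term $l=j$ contributes $4+K|\vartheta'(u_j)|$. The next $\psi_0$ term contributes a nonnegative amount. At most one later $\gamma_l$ contributes, and its contribution is at least $-K|\vartheta'(u_j)|$. The derivative is therefore at least $4$.

With $\varrho=z^j/\Lambda_j$, it follows that
$$
\nabla_{z^j}\Gamma=\varrho-\pi(v_j-u_j\varrho),\qquad\pi\ge4/\Lambda_j,\qquad\|v_j-u_j\varrho\|\le1.
$$
If $\pi\ge4/5$, then
$$
-\langle v_j,\nabla_{z^j}\Gamma\rangle\ge\tfrac45(1-u_j^2)-u_j\ge\tfrac1{10}.
$$
Otherwise $\Lambda_j>5$, and $\|\nabla_{z^j}\Gamma\|\ge\sqrt{24/25}-4/5>1/10$. ∎

### C.3 Embedding the Chain in a Bilevel Problem

We use two lower geometries. Each has a base cost $g_0$, a vector $c^*$, and orthogonal vectors $E_1,\dots,E_k$ of norm at most $\sqrt2$. For $|t|\le1/4$, the response
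$$
y_{i,t}=\arg\min_y\{g_0(y)-t\langle E_i,y\rangle+R_\mu(y)\}
$$
satisfies
$$
\langle c^*,y_{i,t}\rangle=t,\qquad\|y_{i,t}\|\le\sqrt2\,|t|. \tag{12}
$$

**Geometry for $\mu=0$ and $n\ge4$.** Let $k=\lfloor n/2\rfloor-1$ and
$$
Y_0=\Big\{(y_0,\dots,y_k):\ y_i\le y_0\ (1\le i\le k),\quad y_0\le1,\quad\sum_{i=1}^ky_i\ge-1\Big\}.
$$
This set is bounded and full-dimensional, and it has $k+2$ inequalities, so it is a simplex. Active constraints of $Y=Y_0\times Y_0$ are therefore linearly independent. Take
$$
g_0=\tfrac12\|y\|^2,\qquad E_i=(e_i,-e_i),\qquad c^*=2(e_0,-e_0).
$$
The projection of $te_i$ onto $Y_0$ is $\frac t2(e_0+e_i)$ for $0\le t\le1$, and is $te_i$ for $-1\le t\le0$. This gives (12).

**Geometry for $\mu>0$ or $n<4$.** Let $Y=[-1,1]$ and $k=E_1=c^*=1$. Take $g_0=y^2/2-\mu\tilde\phi(y)$, where $\tilde\phi$ is a fixed smooth compactly supported function that equals $\phi$ on $[-1/2,1/2]$. For small $\mu$ we have $g_0''\ge3/4$ and $y_{1,t}=t$.

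**The objectives.** Let $\chi(w)=\vartheta(\|w\|^2/3)\,w$. This map is the identity on the unit ball, has norm at most $2$, and has dimension-free bounds on its first three derivatives. For a small scale $s$ and hidden labels $i_1,\dots,i_T\in\{1,\dots,k\}$, put
$$
\begin{aligned}
g_j(x,y)&=s^3\gamma_j(x/s)\,\langle E_{i_j},\chi(y/s)\rangle,\\
g(x,y)&=g_0(y)-\sum_{j=1}^Tg_j(x,y),\\
f(x,y)&=s^2\Gamma_0(x/s)-\langle c^*,y\rangle.
\end{aligned}
$$
By Lemma 3, the $p$th derivative of $\sum_{j\ge1}g_j$ is bounded by $Cs^{3-p}$ for $p\le3$. Hence (A1) and (A2) hold for small $s$, with $\rho=1/2$ and an absolute $\ell$.

For each $x$, at most one $\gamma_j(x/s)$ is nonzero. Put $t=s^2\gamma_j(x/s)$ for that index, or $t=0$ if there is none. On $\{\|y\|<s\}$, the lower objective equals $g_0-t\langle E_{i_j},y\rangle$. The point $y_{i_j,t}$ lies in this ball, so by convexity it is the lower solution. Equation (12) now gives
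$$
F_\mu(x)=s^2\,\Gamma(x/s). \tag{13}
$$
In particular, $\nabla F_\mu$ is $L_0$-Lipschitz for an absolute constant $L_0$.

Choose
$$
s=10(L_0+2)\epsilon,\qquad T=\Big\lfloor\frac{\Delta}{Cs^2}\Big\rfloor.
$$
Then (A3) holds by Lemma 3.

**The oracle.** Upper gradients are returned exactly. At a query, let $w=\nabla\sum_{j\ge1}g_j$ and $\pi=\|w\|^2/\sigma_g^2\le1$. Draw $U$ uniformly from $[0,1]$. Return $\nabla g_0-w/\pi$ if $U<\pi$, and $\nabla g_0$ otherwise. This estimate is unbiased and has variance at most $\sigma_g^2$.

### C.4 Bounding the Algorithm's Progress

Choose all $v_j$ and $i_j$ independently and uniformly. Fix the internal randomness of an algorithm that makes at most $N$ calls, and put $\tau=1/(10\sqrt k)$. Let *instance $j$* be obtained by replacing $v_l$ by zero for every $l>j$.

Suppose a query $(x,y)$ satisfies
$$
|u_l(x/s)|\le\tau\qquad\text{for all }l>j. \tag{14}
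$$
Near this query, $f$ agrees with its versions in instances $j$ and $j+1$, and $g_l$ vanishes for $l>j+1$. Also $|\gamma_{j+1}|\le4\tau$, so
$$
\frac{\|\nabla g_{j+1}(x,y)\|^2}{\sigma_g^2}\le\bar\pi:=\frac{Cs^4}{\sigma_g^2}\Big(\langle E_{i_{j+1}},\chi(y/s)\rangle^2+\frac1k\Big). \tag{15}
$$

**An ideal run.** Maintain a counter $j$, initially zero. At each query, increase the counter by one if $j<T$ and $U<\bar\pi$. Then answer with the oracle of the instance indexed by the updated counter, using the same $U$.

Whenever (14) holds for the counter before the query, the ideal and real answers coincide. If the counter increases, the two instances agree near the query. If it does not, the only possible difference comes from $g_{j+1}$. Its support is disjoint from the others, and (15) shows that the real oracle suppresses it.

The ideal run does not use $v_l$ until the counter reaches $l$. Before then, $\mathbb E[u_l^2]\le1/d$ conditionally on the history. A union bound shows that (14) holds at all queries and at the output, except with probability at most
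$$
\frac{(N+1)T}{d\tau^2}.
$$
Choose $d$ large enough to make this at most $1/20$. Outside this event, the real and ideal runs coincide.

**Each stage is long.** Extend the ideal run indefinitely with dummy queries, and condition on its history when the counter reaches $j<T$. The label $i_{j+1}$ is still uniform. Consider the queries that would follow if the counter stayed at $j$. They are independent of $i_{j+1}$, and each is independent of its own variable $U$.

Since $\sum_i\langle E_i,\chi\rangle^2\le8$, each such query triggers an increment with probability at most $C's^4/(k\sigma_g^2)$. Thus the stage ends within
$$
N_0=\Big\lfloor\frac{k\sigma_g^2}{8C's^4}\Big\rfloor
$$
calls with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, at most $T/2$ stages are this short. If $N\le TN_0/4$, at most $T/4$ longer stages can be completed. Hence, with probability at least $0.7$, the real output $\hat x$ has $|u_l(\hat x/s)|\le1/10$ in at least $T/4$ blocks.

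**Failure of stationarity.** Each $u_l$ is $1$-Lipschitz in $z^l$. On the event above, every $x'$ with $\|x'-\hat x\|<s\sqrt T/5$ has $u_l(x'/s)<1/2$ for some $l$. By Lemma 3 and (13),
$$
\|\nabla F_\mu(x')\|\ge s/10=(L_0+2)\epsilon.
$$
The radius $s\sqrt T/5$ is bounded below by an absolute constant. So $\hat x$ is neither $\epsilon$-stationary nor, for $\delta\le c_0$, $(\delta,\epsilon)$-near-stationary.

If $\delta\le\epsilon$, every convex combination of gradients within distance $\delta$ of $\hat x$ has norm at least $(L_0+2)\epsilon-L_0\delta\ge2\epsilon$. Goldstein stationarity therefore fails as well.

Averaging over the algorithm's randomness, some fixed instance causes failure with probability at least $0.7$. Every successful algorithm thus needs
$$
N>\frac{TN_0}4=\Omega\big(k\,\sigma_g^2\,\Delta\,\epsilon^{-6}\big).
$$
For the original objective $k=\Omega(n)$, and for the barrier objective $k=1$. Together with Appendix C.1, this proves Theorem 2. ∎
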